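# The Most Probable Set of States of a Random Walk: Its Probability and Limit Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most probable set of a hidden Markov model (HMM) is the set of states with the greatest chance of being exactly the set visited. Finding it is known to be NP-hard. We ask what this set is for the $n$-step simple random walk on $\mathbb Z^d$, $d\ge2$. We prove that its probability is $\exp(-(\chi_d+o(1))\,n^{(d-1)/(d+1)})$. Here $\chi_d$ is the minimum, over subsets of $\mathbb R^d$, of the principal Dirichlet eigenvalue plus the perimeter measured in a norm that we define by a limit. After rescaling by $n^{1/(d+1)}$, the most probable sets approach the minimizers in volume. In the plane, the minimizer is convex and unique up to translation. We also show that for general HMMs the decision version of the problem is $\mathrm{NP}^{\mathrm{PP}}$-complete.

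## 1 Introduction

Many HMM decoding criteria group state paths into classes and report the class of largest probability. Nánási, Vinař and Brejová (2012) proposed grouping paths by the set of states they visit, and proved that the resulting problem is NP-hard. Their proof uses *graph HMMs*, in which the probability of a set $S$ is proportional to the number of walks of a given length whose vertex set is exactly $S$. To find the best size of $S$, they count such walks in complete graphs.

In this paper, we ask for the most probable set when the graph is a lattice.

**Definition 1.1 (The most probable set in a lattice).** For finite $S\subset\mathbb Z^d$, let $p_n(S)$ be $(2d)^{-n}$ times the number of $n$-step walks with vertex set exactly $S$. A *most probable set* is a maximizer of $p_n$.

This is the problem of Nánási et al. for the graph HMM of a sufficiently large grid. Fixing the starting vertex changes the maximum by a factor of at most $n+1$. Our results therefore also describe the most likely range of a simple random walk started at the origin.

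For every $d\ge2$, we determine the logarithm of the largest probability to first order. We also show that the optimal sets, suitably rescaled, approach in volume the solutions of a shape optimization problem. This result is stated in Section 3, and its two main lemmas are proved in Sections 4 and 5. In Section 6, we determine the complexity of the problem for general HMMs, where Nánási et al. left membership in NP unresolved.

We know of no earlier study of the most likely range. The closest work concerns walks reweighted by a penalty. A penalty on the size of the range produces a ball (Bolthausen, 1994; Berestycki and Cerf, 2018). Berestycki and Yadin (2019) penalize the boundary of the range. They found the scale $n^{1/(d+1)}$, and showed that a walk can nearly fill a box without leaving it at a cost of surface order. Biskup and Procaccia (2018) obtained a planar limit shape minimizing eigenvalue plus perimeter, in the limit of an infinitely strong penalty. They estimate the probability of a given range, with its holes filled, up to a factor $e^{O(|\partial S|)}$. They identify the lack of control of this factor as the reason for the limit.

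Our exponent is the one these papers suggest. In our problem, however, there is no penalty, and the perimeter term comes entirely from the uncontrolled factor. The main task is to show that this factor, optimized over the fine structure of the set, is given by a surface tension.

**Walks and notation.** Fix $d\ge2$ and put $L=n^{1/(d+1)}$. A walk $\gamma$ has $|\gamma|$ steps, vertex set $s(\gamma)$, and *weight* $(2d)^{-|\gamma|}$. The weight of a family of walks is the sum of their weights. Let $P$ be the transition operator of simple random walk, and let $\rho(S)$ be the largest eigenvalue of its restriction to $S$. The boundary $\partial S$ consists of the vertices of $S$ with a neighbor outside $S$. We write $\widehat S=L^{-1}(S+[0,1)^d)$, and $B(x,s)$ for the lattice $\ell^\infty$ ball of radius $s$. Positive constants $c,C$ may change from line to line.

We use the following standard facts. For the first three, see Barlow (2017).

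- **(F1)** $P^t(x,y)\le C(1+t)^{-d/2}$.
- **(F2)** Let $s\ge1$ and $y\in B(x,s)$, and let $t\in[2ds^2,6ds^2]$ have the parity of $\|x-y\|_1$. The $t$-step walks from $x$ to $y$ inside $B(x,2s)$ have weight at least $cs^{-d}$.
- **(F3)** The walk stays in a given set of diameter $M\ge1$ for $t$ steps with probability at most $2e^{-ct/M^2}$.
- **(F4)** If $\|f_n\|_2\le C$ and $\langle f_n,(I-P)f_n\rangle\le CL^{-2}$, then a subsequence of the functions $\xi\mapsto L^{d/2}f_n(\lfloor L\xi\rfloor)$ converges in $L^2_{\rm loc}$ to a function in $H^1(\mathbb R^d)$.

For the basic theory of sets of finite perimeter, we refer to Ambrosio, Fusco and Pallara (2000).

## 2 Motivation

Large sets are unlikely because they have many alternatives, and small sets are unlikely because the walk tends to leave them. If $p_n(S)>0$, then $|S|\le n+1$ and
$$p_n(S)\le |S|\,\rho(S)^n,\qquad p_n(S)\le |S|\,\bigl(1-\tfrac1{2d}\bigr)^{|\partial S|-1}. \tag{1}$$
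The second bound holds because the step following each first visit to a boundary vertex must stay in $S$. For a cube of side $R$, the two exponents have orders $n/R^2$ and $R^{d-1}$. They agree at $R=L$.

Call a sequence $S_n$ *competitive* if $p_n(S_n)\ge e^{-CL^{d-1}}$. We allow $n$ to run through a subsequence. By (1) and the discrete isoperimetric and Faber–Krahn inequalities, such a sequence satisfies
$$|\partial S_n|\le CL^{d-1},\qquad |S_n|\le CL^d,\qquad c\le L^2(1-\rho(S_n))\le C. \tag{2}$$

These bounds do not determine a shape. A single walk must cover all parts of the boundary and also remain confined, and it is not evident that the costs of these tasks add up. We will show that they do.

The question can also be phrased in terms of entropy. The Shannon entropy of the range has order $n/\log^2n$ for $d=2$ and order $n$ for $d\ge3$ (Benjamini et al., 2010). We are computing its min-entropy, which turns out to be far smaller.

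## 3 The Most Probable Set in a Lattice

We first define the cost of a flat piece of boundary. The *content* of a set of lattice points is the least value of $\sum_i s_i^{d-1}$ over its covers by dyadic lattice cubes with sides $s_i\ge1$.

A *box* is an open cube $Q\subset\mathbb R^d$ of any orientation, together with a unit normal $\nu$ of one of its faces. The *height* of a point is its coordinate in direction $\nu$, measured from the center of $Q$. We write $\alpha Q$ for the concentric box scaled by $\alpha$.

**Definition 3.1.** Let $\eta>0$ be small. An *$\eta$-tile* consists of a box $Q$ of side $M$, a set $T\subset Q\cap\mathbb Z^d$, and $K$ triples $(x_i,y_i,t_i)$, where $x_i,y_i\in T$ lie within distance 1 of the boundary of $Q$. We require the following.

- **(a)** Call a lattice point of $Q$ a *defect* if it is in $T$ and has height above $\eta M$, or is outside $T$ and has height below $-\eta M$. The defects have content at most $\eta M^{d-1}$.
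- **(b)** $M\ge\eta^{-3}$ and $(K+1)\log M\le\eta^2M^{d-1}$.

Run $K$ independent random walks, the $i$-th from $x_i$ for $t_i$ steps. The *probability* of the tile is the probability that they stay in $T$, end at the respective $y_i$, and together cover $T\cap(1-\eta)Q$. If it equals $e^{-\kappa M^{d-1}}$, then $\kappa$ is the *cost* of the tile.

For a unit vector $\nu$, let $\tau_\eta(\nu)$ be the infimum of the costs of $\eta$-tiles whose normal is at distance less than $\eta^2$ from $\nu$. When $\eta$ increases, a tile remains a tile and its cost does not increase. We can thus define
$$\tau(\nu)=\lim_{\eta\downarrow0}\tau_\eta(\nu)=\sup_{\eta}\tau_\eta(\nu).$$
Each $\tau_\eta$ is upper semicontinuous, so $\tau$ is Borel. We extend $\tau$ to $\mathbb R^d$ by positive homogeneity.

A *shape* is a set $\Omega\subset\mathbb R^d$ of finite perimeter and finite positive volume, considered up to null sets. With $\partial^*\Omega$ its reduced boundary and $\nu$ its outer normal, put
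$$\operatorname{Per}_\tau(\Omega)=\int_{\partial^*\Omega}\tau(\nu)\,d\mathcal H^{d-1},$$
$$\lambda(\Omega)=\inf\Bigl\{\tfrac1{2d}\int|\nabla u|^2:\ u\in H^1(\mathbb R^d),\ \int u^2=1,\ u=0\text{ a.e. outside }\Omega\Bigr\},$$
and $J(\Omega)=\lambda(\Omega)+\operatorname{Per}_\tau(\Omega)$.

**Theorem 3.1.** *Let $d\ge2$.*

1. *The function $\tau$ is a norm, and $J$ attains a minimum $\chi_d\in(0,\infty)$ over all shapes.*
2. $\max_S p_n(S)=\exp\bigl(-(\chi_d+o(1))\,n^{(d-1)/(d+1)}\bigr)$.
3. *If $p_n(S_n)\ge\exp(-(\chi_d+o(1))L^{d-1})$, in particular if the $S_n$ are most probable sets, then there are minimizers $\Omega_n$ of $J$ with $|\widehat S_n\triangle\Omega_n|\to0$.*
4. *For $d=2$, the minimizer is convex and unique up to translation.*

The proof rests on two lemmas, which bound the probability from below and from above.

**Lemma 3.2.** *On the unit sphere, $c\le\tau\le C$. For every bounded connected open set $\Omega$ with smooth boundary, there are sets $S_n$ with $|\widehat S_n\triangle\Omega|\to0$ and $p_n(S_n)\ge\exp(-(J(\Omega)+o(1))L^{d-1})$.*

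**Lemma 3.3.** *Let $S_n$ be competitive, with $L^2(1-\rho(S_n))\to\ell$. Suppose that $\widehat S_n-\xi_n$ converges in $L^1_{\rm loc}$ to a shape $\Omega$. Then*
$$\liminf\,-L^{1-d}\log p_n(S_n)\ge\ell+\operatorname{Per}_\tau(\Omega).$$
*If also $\widehat S_n-\xi_n'$ converges locally to a shape $\Omega'$ and $|\xi_n-\xi_n'|\to\infty$, then $\operatorname{Per}_\tau(\Omega')$ can be added to the right-hand side.*

We postpone their proofs and first derive the theorem, using three shorter lemmas.

**Lemma 3.4.** *Every competitive sequence has a subsequence for which $L^2(1-\rho(S_n))\to\ell$ and some translates $\widehat S_n-\xi_n$ converge locally to a shape $\Omega$ with $\lambda(\Omega)\le\ell$.*

**Proof.** Let $f\ge0$ be a principal eigenvector for $S_n$ with $\|f\|_2=1$, extended by zero, and let $v$ be a point where it is largest. By (2), $f(v)\ge cL^{-d/2}$. For $t=\lceil L^2\rceil$,
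$$f(v)\le\rho^{-t}P^tf(v)\le C\sum_yP^t(v,y)f(y).$$
By (F1), Cauchy–Schwarz and Chebyshev's inequality, the terms with $|y-v|>RL$ contribute at most $CL^{-d/2}/R$. For a large constant $R$, the same estimates show that $f$ has $\ell^2$ norm at least $c$ within distance $RL$ of $v$.

Take $\xi_n=v/L$. By (2), compactness of sets of bounded perimeter, and (F4), a subsequence yields a number $\ell$, a limit set $\Omega$, and a nonzero limit function $u\ge0$ in $H^1$ vanishing outside $\Omega$. The inequality $(I-P)f\le(1-\rho)f$ holds on all of $\mathbb Z^d$. Hence $-\frac1{2d}\Delta u\le\ell u$ in the sense of distributions. Testing against $u$ gives $\lambda(\Omega)\le\ell$. ∎

**Lemma 3.5.** *The function $\tau$ is a norm.*

**Proof.** It is positive and finite on the sphere by Lemma 3.2, and even by the symmetry of the lattice. It remains to prove $\tau(a+b)\le\tau(a)+\tau(b)$ for linearly independent $a,b$ with $|a+b|=1$.

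Take a smooth bounded convex domain $\Omega$ whose boundary contains a unit $(d-1)$-cube with outer normal $a+b$ and with one edge parallel to the span of $a,b$. Cover this cube by $k$ congruent triangular ridges whose sides have outer normals in directions $a$ and $b$. These sides have total areas $|a|$ and $|b|$, and the ends of the ridges have total area $O(1/k)$. Smoothing along the edges gives connected domains $\Omega_k\to\Omega$ with
$$\limsup J(\Omega_k)\le J(\Omega)-\tau(a+b)+\tau(a)+\tau(b).$$

Lemma 3.2 and a diagonal argument give sets $S_n$ with $|\widehat S_n\triangle\Omega|\to0$ for which $\limsup-L^{1-d}\log p_n(S_n)$ is at most the right-hand side. The shape supplied by Lemma 3.4 must be a translate of $\Omega$. By Lemma 3.3, the right-hand side is therefore at least $J(\Omega)$. ∎

**Lemma 3.6.** *If $J(\Omega)<\infty$, there are smooth bounded open sets $\Omega_k$ with $|\Omega_k\triangle\Omega|\to0$, $\operatorname{Per}_\tau(\Omega_k)\to\operatorname{Per}_\tau(\Omega)$ and $\limsup\lambda(\Omega_k)\le\lambda(\Omega)$.*

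**Proof.** By intersecting with suitable large balls and cutting off test functions, we may assume that $\Omega$ is bounded. Let $m_\varepsilon$ be the mollification of $1_\Omega$ at scale $\varepsilon$. By the coarea formula and Sard's theorem, for some $t\in(0,1/4)$ and a sequence $\varepsilon\to0$, the sets $\{m_\varepsilon>t\}$ are smooth and converge to $\Omega$ in volume and in perimeter. Since $\tau$ is continuous, Reshetnyak's continuity theorem gives convergence of $\operatorname{Per}_\tau$.

Let $u$ be a test function for $\lambda(\Omega)$. Let $h$ be Lipschitz, equal to 0 on $[0,1/3]$ and to 1 on $[1/2,1]$. It suffices to show that $u\,h(m_\varepsilon)\to u$ in $H^1$. The only term not handled by dominated convergence is at most $C\varepsilon^{-2}\int_Au^2$, where $A=\{1/3<m_\varepsilon<1/2\}$.

Cover $A$ with bounded overlap by balls of radius $\varepsilon$ centered in $A$. Both $\Omega$ and its complement occupy a fixed fraction of each ball. Each ball thus carries perimeter at least $c\varepsilon^{d-1}$, so their union has volume $O(\varepsilon)$. By the Poincaré inequality, our term is at most $C\int|\nabla u|^2$ over this union, which tends to zero. ∎

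**Proof of Theorem 3.1.** Put $\chi_d=\inf J$. A smooth bounded open set has a component with the same eigenvalue and no larger perimeter. Lemmas 3.2 and 3.6 therefore give $\max p_n\ge\exp(-(\chi_d+o(1))L^{d-1})$.

Let $S_n$ be as in part 3, and take any subsequence. Along a further subsequence, Lemmas 3.3 and 3.4 give
$$\chi_d\ge\limsup-L^{1-d}\log p_n(S_n)\ge\liminf-L^{1-d}\log p_n(S_n)\ge J(\Omega)\ge\chi_d .$$
Together with Lemma 3.5, this proves parts 1 and 2 and shows that $\Omega$ is a minimizer.

Suppose that the local convergence of $\widehat S_n-\xi_n$ to $\Omega$ is not convergence in volume. Then a fixed amount of volume escapes to infinity. A unit cube in which $\widehat S_n$ has volume $v\le1/2$ carries perimeter at least $cv^{1-1/d}$, and the total perimeter is bounded. So there are unit cubes, ever farther from $\xi_n$, in which the volume is bounded below. They yield a second limit shape $\Omega'$. Lemma 3.3 then gives $\chi_d\ge J(\Omega)+\operatorname{Per}_\tau(\Omega')>\chi_d$. This contradiction proves part 3.

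For part 4, let $\Omega$ be a planar minimizer and take $\Omega_k$ from Lemma 3.6. Keep a component of $\Omega_k$ with the least eigenvalue. By minimality, the discarded components have total perimeter, and hence area, tending to zero. Passing to the convex hull does not increase the $\tau$-perimeter of a connected planar domain.

A subsequence of the hulls converges to a convex set $K\supset\Omega$ with $\operatorname{Per}_\tau(K)\le\operatorname{Per}_\tau(\Omega)$. Minimality forces $\lambda(K)=\lambda(\Omega)$. The infimum defining $\lambda(\Omega)$ is then attained by a principal eigenfunction of $K$. That function does not vanish inside $K$, so $\Omega=K$.

Finally, Biskup and Procaccia (2019, Theorem 1.1) prove that, for every planar norm, eigenvalue plus perimeter has a minimizer among Jordan domains that is convex and unique up to translation. For the norm $v\mapsto4\tau(v^\perp)$, their functional equals $4J$ on convex sets. This gives uniqueness. ∎

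## 4 Constructing a Probable Set

In this section, we prove Lemma 3.2. We will repeatedly *splice* a closed walk into another walk at its first visit to a given vertex or cube. The length of the inserted walk will be determined by the vertex of insertion. Both walks can then be recovered from the result, so weights multiply.

The first lemma covers a region at a cost of surface order, in the spirit of Berestycki and Yadin (2019). It also shows that the cost is small if a thick boundary layer may be omitted.

**Lemma 4.1.** *Let $V\subset\mathbb Z^d$ be finite, and let $\delta(x)$ be the $\ell^\infty$ distance from $x$ to its complement. Suppose that $|\{x\in V:\delta(x)\le k\}|\le ak$ for all $k$. Let $A\subset V$ be connected, with $\delta\ge h\ge1$ on $A$, and let $x_0\in A$. There is a family of closed walks at $x_0$, of common length at most $C|V|^{1+1/(2d)}$, that stay in $V$, cover $A$, and have weight at least $\exp(-Cah^{-1/2})$.*

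**Proof.** Consider closed walks at $y$ of length $t=6ds^2$ inside $B(y,2s)$. By (F1) and (F2), their weight has order $s^{-d}$. For $v\in B(y,s)$, count the visits to $v$ during $[t/3,2t/3]$. The weighted sum of this count is at least $cs^{2-2d}$, and the weighted sum of its square is at most $Cs^{2-2d}\log(2s)$. By Cauchy–Schwarz, the walks visiting $v$ carry a fraction at least $cs^{2-d}/\log(2s)$ of the weight.

Concatenate $\lceil Cs^{d-2}\log^2(2s)\rceil$ such walks. By a union bound, at least half of the resulting weight covers $B(y,s)$. We obtain covering walks of a common length at most $Cs^{d+1/2}$ and of weight at least $\exp(-Cs^{d-3/2})$.

Now start with the trivial walk at $x_0$, and mark $x_0$. While $A$ has unmarked vertices, choose one, $y$, adjacent to a marked vertex $x$. At $x$, splice in a step to $y$, a covering walk as above with $s=\lfloor\delta(y)/4\rfloor$, and a step back. (If $s=0$, the covering walk is trivial.) Then mark $B(y,s)$.

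If $y'$ is chosen after $y$, then $\delta(y)<4\|y-y'\|_\infty$ and $\delta(y')<5\|y-y'\|_\infty$. Hence the balls $B(y,\delta(y)/10)$ are disjoint, and
$$\sum_y\delta(y)^{d-3/2}\le C\sum_{x\in V,\ \delta(x)\ge h/2}\delta(x)^{-3/2}\le Cah^{-1/2}.$$
Disjointness also bounds the total length $C\sum_y\delta(y)^{d+1/2}$ as claimed. ∎

In particular, from any vertex of a lattice cube of side $s$, we can cover the cube and return without leaving it, with weight at least $e^{-Cs^{d-1}}$. Next, we join the walks of a tile into one.

**Lemma 4.2.** *For an $\eta$-tile of finite cost $\kappa$, there are lattice sets $T'\subset Q$ and $E\subset2Q$ and a vertex $o\in Q$ of height below $-M/5$ with the following properties.*

- *The content of $E$ is at most $C\eta M^{d-1}$.*
- *Every lattice point of $Q$ with height in $[-10\eta M,-\eta M)$ belongs to $T'\cup E$.*
- *There is a family of closed walks $\gamma$ at $o$, of common length and of weight at least $\exp(-(\kappa+C\eta)M^{d-1})$, such that*
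$$T'\subset s(\gamma)\subset T'\cup E\cup\{v\in2Q:\ v\text{ has height below }-10\eta M\}.$$

**Proof.** Start with $T'=T\cap(1-\eta)Q$. Let $E$ consist of the defects and of the lattice points of absolute height at most $10\eta M$ within distance $2\eta M$ of the boundary of $Q$. The first two properties hold, and the walks of the tile stay in the allowed set. It remains to connect them. Let $o$ be a lattice point nearest to the point of height $-M/4$ on the axis of $Q$.

Suppose that $d\ge3$. A grid of lines with spacing $1/\eta$ on the boundary of $Q$ has length at most $C\eta^{d-2}M^{d-1}$. Attaching all the $x_i,y_i$ and $o$ to it takes additional length $C(K/\eta+M)$. By (b), these vertices thus lie on a lattice tree in $2Q$ with at most $C\eta M^{d-1}$ edges. Add its vertices to $E$.

Regard the $K$ walks as extra edges joining vertices of the tree. By doubling some tree edges, we can make all degrees even. Fix an Euler tour from $o$. Following it gives the required family, because reversing a walk preserves its weight.

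Suppose that $d=2$. By (a), there is a strip of width 2, centered at a height between $\eta M$ and $6\eta M$, that contains no point of $T$. No walk of the tile crosses it. Discard the walks above it and the part of $T'$ above it. This does not decrease the probability.

The remaining endpoints and $o$ lie within distance 1 of a connected set $\Gamma$. It consists of the boundary of $Q$ below height $6\eta M$ and the axis of $Q$ below height $-M/4$. By applying (F2) at most $C/\eta$ times with $s=\lfloor\eta M/4\rfloor$, we can join any two of these vertices by walks of a common length that stay within distance $\eta M$ of $\Gamma$ and have weight at least $M^{-C/\eta}$. We need at most $K+1$ connections. By (b), the product of their weights is at least $e^{-C\eta M}$. ∎

**Proof of Lemma 3.2.** By (a) and the isoperimetric inequality, $T\cap\frac12Q$ contains at least $cM^{d-1}$ vertices of $\partial T$ in every tile. As in (1), the probability of the tile is at most $(1-\frac1{2d})^{cM^{d-1}-K}$. Thus $\tau\ge c$.

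For the upper bound, let $T$ be the lattice points of negative height in a large box. One component of $T$ contains $T\cap(1-\eta)Q$ and reaches the boundary of $Q$. Applying Lemma 4.1 to it with $h=1$ gives a tile with $K=1$ and cost at most $C$.

Now fix $\Omega$ and a small $\eta$. Constants $C$ may depend on $\Omega$, but not on $\eta$. Choose finitely many disjoint compact pieces $\Sigma_j\subset\partial\Omega$ with piecewise smooth boundaries that cover all but $\eta$ of its area. Make them so small that each is a graph on which the normal varies by less than $\eta^2$.

For each $j$, choose an $\eta$-tile of cost at most $\inf_{\Sigma_j}\tau(\nu)+\eta$ whose normal is within $2\eta^2$ of all normals on $\Sigma_j$. Let $M_j$ be its side. Let $h\ge\eta^{-2}$ be a smooth function on $\partial\Omega$ that equals $\eta M_j$ near $\Sigma_j$. These choices stay fixed as $L\to\infty$.

Let $V$ and $Z$ be the sets of lattice points of $L\Omega$ whose distance from $L\partial\Omega$ exceeds $2h$ and $8h$, respectively. Here $h$ is evaluated at the nearest boundary point, rescaled. For large $L$, the set $Z$ is connected. Smooth test functions show that $\rho(Z)\ge1-(\lambda(\Omega)+o(1))L^{-2}$. Let $x_0$ maximize the principal eigenvector of $Z$. A walk from $x_0$ then stays in $Z$ for $t$ steps with probability at least $\rho(Z)^t$.

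For each $j$, divide space into columns aligned with the $j$-th tile and parallel to its normal, with cross-sections of side $M_j+2\sqrt d$. In each column whose axis meets $L\Sigma_j$, place a lattice translate of the tile centered within $\sqrt d$ of the meeting point. This uses at most $(\mathcal H^{d-1}(\Sigma_j)+o(1))(L/M_j)^{d-1}$ copies.

In each doubled box, height differs from signed distance to $L\partial\Omega$ by less than $\eta M_j$. Hence its lattice points of height below $-10\eta M_j$, including $o$, lie in $Z$. Moreover, the points of $V\setminus Z$ in the box itself lie in its set $T'\cup E$.

Let $E^*$ be the union of all the sets $E$ and of the points of $V\setminus Z$ that lie in no box. A point of the latter kind is within $C\eta M_j$ of the intersection of a column wall with the surface, or within bounded distance of the omitted part of the surface. So $E^*$ has a cover by disjoint dyadic cubes, with sides $s_i$ bounded independently of $L$, such that $\sum s_i^{d-1}\le C\eta L^{d-1}$.

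We build closed walks at $x_0$ in three stages.

1. Cover $Z$ inside $V$. By Lemma 4.1, this has weight at least $e^{-C\eta L^{d-1}}$.
2. At the vertex $o$ of each tile, splice in the walks from Lemma 4.2. This multiplies the weight by at least $\exp(-(\operatorname{Per}_\tau(\Omega)+C\eta)L^{d-1})$.
3. At the first visit to each of the dyadic cubes, if there is one, splice in a walk that covers that cube without leaving it. This multiplies the weight by at least $e^{-C\eta L^{d-1}}$.

The total length is $O(L^{d+1/2})<n$. The vertex set of each resulting walk is the union of $Z$, all the sets $T'$, and some of the dyadic cubes. There are at most $n\,2^{C\eta L^{d-1}}$ possible pairs of a vertex set and a length. Keep the pair of greatest weight, and call its vertex set $S_n$. Extending these walks inside $Z$ to length $n$ gives
$$p_n(S_n)\ge\rho(Z)^n\exp\bigl(-(\operatorname{Per}_\tau(\Omega)+C\eta)L^{d-1}\bigr).$$
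Also $|\widehat S_n\triangle\Omega|\to0$. Letting $\eta\to0$ sufficiently slowly proves the lemma. ∎

## 5 Bounding the Probability of a Set

In this section, we prove Lemma 3.3. We would like to place small boxes along the boundary of $S=S_n$ and read off a tile in each. However, a walk may enter the boxes too often for condition (b) to hold. We will represent the walk by a Poisson collection of short excursions, remove almost all excursions outside the boxes, and reassemble the rest into a walk that enters the boxes rarely.

We treat one limit shape, with $\xi_n=0$. For two, choose boxes for each shape in Step 3 and use all of them in Steps 4–6. We first pass to a subsequence realizing the lower limit. We write $A\lesssim B$ for $A\le e^{o(L^{d-1})}B$.

Fix $\theta\in(0,\ell)$. From now on, constants may depend on $\theta$ and on the sequence $S_n$. Put
$$z=1+\theta L^{-2},\qquad w(\gamma)=(z/2d)^{|\gamma|},\qquad \mathcal E(f)=\langle f,(I-zP)f\rangle .$$
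For $f$ supported on $S$, we have
$$\mathcal E(f)\ge cL^{-2}\|f\|_2^2,\qquad \mathcal E(f)\ge c\,\langle f,(I-P)f\rangle. \tag{3}$$
In particular, the total $w$-weight of all walks in $S$, of all lengths, is at most $L^C$.

**Step 1: Short excursions.** Choose $\beta\in(\frac1d,\frac2{d+1})$ and put $b=\lceil L^\beta\rceil$. Choose $a>0$ with $a<d\beta-1$ and $(d+1)\beta<2-6a$, and put $r=L^{1-a}$. By (2), some coset $\Lambda$ of $b\mathbb Z^d$ contains at most $L^{d-1-a}$ points of $S$.

By the commute time bound on the torus, the expected time to hit $\Lambda$ from any vertex is at most $Cb^{d+1}$. So the walk avoids $\Lambda$ for $L^{2-4a}$ steps with probability at most $Ce^{-cL^{2a}}$. By Azuma's inequality, the same bound holds for moving distance $r/4$ within that time.

Starting from time zero, stop the walk whenever it hits $\Lambda$ or reaches distance $r/4$ from the previous stop. Given the past, each stop is outside $\Lambda$ with probability at most $Ce^{-cL^{2a}}$. By a union bound, the probability of at least $L^{d-1-a}$ such stops by time $n$ is at most $e^{-cL^{d-1+a}}$. Since $S_n$ is competitive, we may discard these walks.

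For a remaining walk with vertex set $S$, let $U$ consist of its stopping points and its ends $x,y$. Then $|U|\le3L^{d-1-a}$, so factors $L^{C|U|}$ can be absorbed in $\lesssim$. At such a loss, we fix $U$, $x$, $y$, and the number $k_v\ge1$ of visits to each $v\in U$.

An *excursion* is a walk $\gamma$ of positive length in $S$ that meets $U$ exactly at its ends $\gamma_-$ and $\gamma_+$. It is *short* if its diameter is at most $r$. A *configuration* $\omega$ is a finite multiset of excursions, viewed as a multigraph on $U$. If $m_\gamma$ are its multiplicities, put
$$W(\omega)=\prod_\gamma \frac{w(\gamma)^{m_\gamma}}{m_\gamma!}.$$
Call $\omega$ *even* if all degrees are even after adding a dummy edge from $y$ to $x$. Let $\mathcal A$ be the set of connected even configurations of at most $n$ short excursions that cover $S$. Each of our walks has its configuration in $\mathcal A$.

**Step 2: A Poisson process.** Put $g(v)=\sqrt{k_v}$ for $v\in U$, and
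$$\mu(\gamma)=g(\gamma_-)g(\gamma_+)w(\gamma),\qquad D=\|g\|_2^2-\sum_\gamma\mu(\gamma).$$
A walk from $x$ is determined by the ordered lists of excursions leaving the vertices of $U$. So at most $\prod k_v!/\prod m_\gamma!$ of our walks have a given configuration. Stirling's formula gives $\prod k_v!\lesssim e^{-\|g\|_2^2}\prod g(v)^{2k_v}$, and $2k_v$ is the degree of $v$ including the dummy edge. Therefore
$$z^np_n(S)\lesssim e^{-D}\Pr(\omega\in\mathcal A), \tag{4}$$
where $\omega$ is now a Poisson process of excursions with intensity $\mu$.

For $v\in S$, let $f(v)$ be the sum of $w(\gamma)g(\gamma_+)$ over walks $\gamma$ in $S$ from $v$ stopped on first visiting $U$. Then $f=g$ on $U$ and $f=zPf$ on $S\setminus U$. Since $\mathcal E$ is positive definite, it follows that
$$D=\mathcal E(f)=\min\{\mathcal E(f'):\ \operatorname{supp}f'\subset S,\ f'=g\text{ on }U\}. \tag{5}$$
By (4), $D\le CL^{d-1}$. By (3) and (F4), we may assume that $L^{-1/2}f(\lfloor L\xi\rfloor)$ converges in $L^2_{\rm loc}$ to some $u\in H^1$ vanishing outside $\Omega$. We may also assume that $x/L$ and $y/L$ converge, possibly to infinity, and that the measures $L^{1-d}\sum_{v\in\partial S}\delta_{v/L}$ converge vaguely to a finite measure $m$.

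**Step 3: Choosing the boxes.** We use the blow-up method of Fonseca and Müller (1992). A similar covering appears in the Wulff constructions of Bodineau (1999) and Cerf (2000).

Fix a small $\eta$, and let $\sigma$ be $\mathcal H^{d-1}$ restricted to $\partial^*\Omega$. For $\sigma$-almost every $\xi$, a box $R$ with center $\xi$, normal $\nu(\xi)$ and side $\varepsilon\to0$ has the following properties.

1. Inside $2R$, the set $\Omega$ differs from the half-space of negative height by volume $o(\varepsilon^d)$.
2. $\sigma(\overline R)=(1+o(1))\varepsilon^{d-1}$ and $\int_{\overline R}\tau_\eta(\nu)\,d\sigma=(\tau_\eta(\nu(\xi))+o(1))\varepsilon^{d-1}$.
3. The part of $2\overline R$ of absolute height at least $\eta\varepsilon/2$ has $m$-measure $o(\varepsilon^{d-1})$.
4. $\varepsilon^{-2}\int_Ru^2\le C\int_R|\nabla u|^2=o(\varepsilon^{d-1})$.

These follow from De Giorgi's structure theorem and differentiation with respect to $\sigma$. Indeed, the singular part of $m$ and the measure $|\nabla u|^2d\xi$ have density zero with respect to $\sigma$ almost everywhere. At Lebesgue points of its density, the absolutely continuous part of $m$ concentrates near the tangent plane. The inequality in property 4 is the Poincaré inequality, since $u$ vanishes on at least a third of $R$.

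Properties 1 and 3 imply condition (a) for $S$ in the dilated box $Q=\{L\zeta:\zeta\in R\}$ of side $M=\varepsilon L$, when $\varepsilon$ is small and then $n$ is large. To see this, we argue as in the boxing inequality (Gustin, 1960). For a defect $v\in S$, take the smallest dyadic cube containing $v$ in which $S$ has density at most $1/2$. By property 1, it lies in $2Q$ above height $\eta M/2$. The density of $S$ in it exceeds $2^{-d-1}$. If its side is $s$, it therefore contains at least $cs^{d-1}$ vertices of $\partial S$. The maximal such cubes are disjoint, so property 3 bounds the sum of their values $s^{d-1}$. Defects outside $S$ are treated symmetrically.

By the Vitali–Morse covering theorem, we can choose finitely many such boxes $R_j$, with normals $\nu_j$ and sides $\varepsilon_j\le\eta$. Their closures are disjoint and avoid the limits of $x/L$ and $y/L$, and
$$\sum_j\tau_\eta(\nu_j)\varepsilon_j^{d-1}\ge\int\tau_\eta(\nu)\,d\sigma-\eta,\qquad \sum_j\varepsilon_j^{-2}\int_{R_j}u^2\le\eta^3. \tag{6}$$
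Let $Q_j$ be the dilated boxes, and put
$$S'=S\cap\bigcup_jQ_j,\qquad S''=S\cap\bigcup_j(1-\eta)Q_j.$$

**Step 4: Removing excursions outside the boxes.** Choose $\phi,\psi\ge0$ with $\phi^2+\psi^2=1$, such that $\phi=1$ on the boxes $(1-\eta/2)Q_j$ and $\phi=0$ outside the boxes $(1-\eta/4)Q_j$. We can make both gradients at most $C/(\eta\varepsilon_jL)$ on $Q_j$. Expanding the quadratic forms gives the IMS localization formula
$$\mathcal E(\phi f)+\mathcal E(\psi f)=\mathcal E(f)+\frac z{2d}\sum_{\text{edges }vv'}f(v)f(v')\bigl[(\phi(v)-\phi(v'))^2+(\psi(v)-\psi(v'))^2\bigr].$$
By (6), the last term is at most $C\eta L^{d-1}$ for large $n$. By (3), $\mathcal E(\psi f)\ge0$.

Put $g'=\phi g$. Define $\mu'$ and $D'$ as in Step 2, using $g'$ and only the excursions inside $S'$. The identity (5), applied to $S'$, gives
$$0\le D'\le\mathcal E(\phi f)\le D+C\eta L^{d-1}. \tag{7}$$

Call an excursion *central* if it is short and meets $S''$. Since $r=o(L)$, we have $\mu'=\mu$ on central excursions. Let $\omega_0$ be the central part of $\omega$.

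If $\omega\in\mathcal A$, then $\omega_0$ covers $S''$. Moreover, $\omega$ contains a multiset $F$ of at most $2|U|$ short noncentral excursions such that $\omega_0+F$ is even and connects all of $U$. To obtain $F$, first take the noncentral edges of a spanning tree. From the other noncentral edges, delete cycles until a forest remains, and add this forest. Deleting cycles does not change degree parities.

The noncentral part of $\omega$ is independent of $\omega_0$. It contains a given $F$ with probability at most $(n+1)^{|F|}W(F)$. Hence
$$\Pr(\omega\in\mathcal A)\lesssim\sum_FW(F)\Pr\bigl(|\omega_0|\le n,\ \omega_0\text{ covers }S'',\ \omega_0+F\text{ is connected and even}\bigr), \tag{8}$$
where $F$ ranges over multisets of at most $2|U|$ short excursions.

Let $\omega'$ be Poisson with intensity $\mu'$. Its central part has the law of $\omega_0$. Its noncentral part is independent of the central one, and has all degrees even with probability
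$$2^{-|U|}\sum_{e\in\{\pm1\}^U}\exp\Bigl(\sum_{\gamma\text{ noncentral}}\mu'(\gamma)\bigl(e(\gamma_-)e(\gamma_+)-1\bigr)\Bigr)\ge2^{-|U|}.$$
Since $D'\ge0$, the mean size of this part is at most $n+1$. Its size thus exceeds $n^2$ with probability at most $e^{-n}\le2^{-|U|-1}$.

Let $\mathcal B$ be the set of connected even configurations of at most $2n^2$ excursions that cover $S''$ and satisfy one more condition: the excursions not contained in $S'$ are short, and there are at most $2|U|$ of them. We have shown that the probability on the right of (8) is at most $2^{|U|+1}\Pr(\omega'+F\in\mathcal B)$.

For $\zeta\in\mathcal B$, let $2k_v(\zeta)$ be the degree of $v$, including the dummy edge. We have $t^pe^{-t}\le k!$ for $t\ge0$ and $0\le p\le k$. So whenever $\alpha+F=\zeta$,
$$\Pr(\omega'=\alpha)=e^{D'}W(\alpha)\prod_vg'(v)^{\deg_\alpha(v)}e^{-g'(v)^2}\le e^{D'}W(\alpha)\prod_vk_v(\zeta)!.$$
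For fixed $\zeta$, the sum of $W(\alpha)W(F)$ over these decompositions is at most $(2n^2+1)^{2|U|}W(\zeta)$. Combining this with (4), (7) and (8), we obtain
$$z^np_n(S)\lesssim e^{C\eta L^{d-1}}\sum_{\zeta\in\mathcal B}W(\zeta)\prod_vk_v(\zeta)!. \tag{9}$$

**Step 5: Reassembling a walk.** A multigraph with degrees $2k_v$ has at least $\prod_v(2k_v-1)!!/k_v!$ balanced orientations (Schrijver, 1983). Indeed, consider pairings of the half-edges at every vertex. Each pairing matches incoming to outgoing half-edges in some balanced orientation, and each such orientation admits $\prod k_v!$ pairings. A uniformly random orientation is therefore balanced with probability at least
$$\prod_v4^{-k_v}\binom{2k_v}{k_v}\ge\prod_v\frac1{2k_v+1}.$$
By symmetry, prescribing the direction of the dummy edge does not change this probability.

Write the sum in (9) as a sum over ordered lists of excursions, dividing lists of size $i$ by $i!$. Reversing any excursions in a list preserves its weight, its degrees, and membership in $\mathcal B$. We may thus restrict the sum to balanced configurations, losing a factor of at most $L^{C|U|}$.

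By the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951), a connected balanced multigraph with outdegrees $k_v$ has at least $\prod(k_v-1)!$ Euler tours beginning with a given edge. So a balanced $\zeta\in\mathcal B$ is the configuration of at least $\prod(k_v(\zeta)-1)!/\prod m_\gamma!$ walks from $x$ to $y$. Consequently,
$$z^np_n(S)\lesssim e^{C\eta L^{d-1}}w(\mathcal W), \tag{10}$$
where $\mathcal W$ is the family of walks from $x$ to $y$ whose configuration is in $\mathcal B$.

**Step 6: Reading off the tiles.** A *passage* of a walk in $\mathcal W$ is a maximal subwalk inside some $Q_j$ that meets $S''$. Since $x$ and $y$ lie outside the boxes, both ends of a passage are within distance 1 of the boundary of its box.

The step following a passage belongs to an excursion not contained in $S'$. Such an excursion is short, so it cannot meet $S''$, and it cannot contain the steps following two different passages. Hence there are at most $2|U|$ passages.

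Fix the number of passages and their endpoints, and sum freely over the subwalks outside the passages. This costs a factor $L^{C|U|}$. Suppose that $K$ passages lie in $Q_j$, with lengths $\mathbf t=(t_1,\dots,t_K)$ of sum $|\mathbf t|$. Together with $S\cap Q_j$, these data form an $\eta$-tile for large $n$. Denote its probability by $\pi_j(\mathbf t)$. For the best choice of endpoints,
$$w(\mathcal W)\lesssim\prod_j\sum_{\mathbf t}z^{|\mathbf t|}\pi_j(\mathbf t).$$

By (F3), $\pi_j(\mathbf t)\le2^K\exp(-c|\mathbf t|/(\varepsilon_jL)^2)$. As $\varepsilon_j\le\eta$ and $\eta$ is small, this implies $z^{2|\mathbf t|}\pi_j(\mathbf t)^\eta\le2^K$. Also $\sum_{\mathbf t}z^{-|\mathbf t|}\le L^{CK}$. Therefore
$$\sum_{\mathbf t}z^{|\mathbf t|}\pi_j(\mathbf t)\lesssim\sup_{\mathbf t}\pi_j(\mathbf t)^{1-\eta}\le\exp\bigl(-(1-\eta)\,\tau_\eta(\nu_j)(\varepsilon_jL)^{d-1}\bigr).$$

Finally, $z^n=e^{(\theta+o(1))L^{d-1}}$. By (6) and (10),
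$$\liminf-L^{1-d}\log p_n(S)\ge\theta+(1-\eta)\int\tau_\eta(\nu)\,d\sigma-C\eta .$$
Let $\eta\downarrow0$, using monotone convergence, and then let $\theta\uparrow\ell$. This proves Lemma 3.3 and completes the proof of Theorem 3.1. ∎

## 6 The Most Probable Set in a General HMM

In a general HMM, the problem combines a search over sets with a hard counting problem for each set. We show that it is complete for the corresponding class. In particular, it is not in NP unless NP = coNP.

**Theorem 6.1.** *The following problem is $\mathrm{NP}^{\mathrm{PP}}$-complete. Given an HMM with rational parameters, a sequence $X$ and a rational $p$, decide whether some set of states $S$ has $\Pr(s(\pi)=S,X)\ge p$, where $s(\pi)$ is the set of states on the state path $\pi$.*

**Proof.** For membership, guess $S$. After clearing denominators, its probability is a #P function, so a PP oracle can compare it with $p$.

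For hardness, we start from E-MAJSAT, which is $\mathrm{NP}^{\mathrm{PP}}$-complete (Littman et al., 1998). Introducing a variable for each gate reduces it to the following question. Given a CNF formula $\varphi(x,y_1,\dots,y_m)$ and an integer $t\ge1$, is there an assignment to $x$ for which the number $N(x)$ of satisfying assignments to $y$ is at least $t$? We may assume that no clause contains opposite literals. We add a new positive literal $y_0$ to every clause.

The states are the literals, the clauses, the initial state $\#$, and an absorbing error state. For each literal $l$, we allow the transitions $l\to l$, $l\leftrightarrow\#$, and $l\leftrightarrow c$ for the clauses $c$ containing $l$. All of them have the same small probability, and the remaining probability leads to the error state. Each symbol of $X$ is a set of states, and is emitted by exactly those states with a common small probability. The remaining emission probability goes to an unused symbol.

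The sequence $X$ starts with $\{\#\}$ and continues with one block for each variable $v$. The block starts with $\{v,\bar v\}$. For every clause $c$ containing a literal $l\in\{v,\bar v\}$, it then has the two symbols $\{c,\bar l\},\{v,\bar v\}$. It ends with $\{\#\}$. After all the blocks, we append $\{l\},\{\#\}$ for each literal $l$ of $y_0,\dots,y_m$.

A path generating $X$ chooses a literal at the start of each block, and all its other steps are forced. These paths thus correspond bijectively to assignments, and they all have the same probability $q$. The set of a path consists of $\#$, all the $y$-literals, the true $x$-literals, and the satisfied clauses.

For a given $x$, the set containing all clauses has probability $q(2^m+N(x))$. Any other set requires $y_0$ to be false, and has probability at most $q2^m$. The threshold $p=q(2^m+t)$ completes the reduction. ∎

## 7 Conclusion

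For simple random walk on $\mathbb Z^d$ with $d\ge2$, we have determined the logarithmic asymptotics of the probability of the most probable set and characterized its limiting shapes. Equivalently, the min-entropy of the range is asymptotic to $\chi_dn^{(d-1)/(d+1)}$. The Rényi entropy of order $q>1$ lies between the min-entropy and $q/(q-1)$ times the min-entropy, so it has the same order. For example, two independent walks from the origin visit exactly the same set with probability $\exp(-\Theta(n^{(d-1)/(d+1)}))$.

Several questions remain. We have no closed form for $\tau$ or $\chi_d$, even in the plane. For $d\ge3$, we do not know whether the minimizer of $J$ is unique or convex. Convergence in volume also does not exclude small holes or thin protrusions, and it would be interesting to know whether an exactly optimal set can have them.
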